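# Only random dictatorships preserve calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which rules combine calibrated probability forecasts into a calibrated forecast when the dependence between the inputs is unknown. The only such rules are random dictatorships, which report one input chosen with fixed probabilities. Our main result is a stability theorem whose constants do not depend on the number of inputs. A rule with worst-case calibration error $\varepsilon$ lies within Wasserstein distance $O(\varepsilon\log(1/\varepsilon))$ of a single random dictatorship, at every input bounded away from 0 and 1. The logarithm is necessary, and it disappears for deterministic rules. Every symmetric deterministic rule, including the median, has worst-case error at least $1/24$. We also identify the calibration rates beyond which a rule learned from data can do no more than select a member of the ensemble.

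## 1 Introduction

Probability forecasts are often combined before they are used. Weather services pool several models, ensembles average neural networks, and cross-fitted calibration methods merge the predictors obtained on different folds (Vovk et al., 2015). A basic requirement on each forecast is calibration: among the cases assigned probability $t$, the event should occur with frequency $t$. Because calibrating a predictor consumes labeled data, it would be valuable to have a combination rule that passes this property from its inputs to its output.

The most common rule does not. A nontrivial weighted average of distinct calibrated forecasts is uncalibrated (Ranjan and Gneiting, 2010), and a related effect is seen in deep ensembles (Rahaman and Thiery, 2021). This leaves many candidates, such as geometric pools, extremized averages, order statistics and randomized rules. The pointwise median has even been stated to preserve calibration (van der Laan et al., 2023, Theorem 2). To our knowledge, the rules with this property have not been identified, nor has it been known whether allowing a small error admits substantially different ones.

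We answer both questions, without assuming continuity, monotonicity or symmetry. A rule preserves calibration if and only if it reports an input chosen at random with fixed probabilities. A rule that nearly preserves calibration nearly has this form, however large the ensemble. The statement about the median is therefore false, and Section 5 gives a three-member counterexample.

Earlier work mostly fixes either the formula or the joint distribution. Dawid et al. (1995) ask when a formula equals the conditional probability of the event given all forecasts, and Satopää (2017) shows that broad classes of means fail to use the forecasters' information efficiently. Calibration is a weaker requirement, since it allows information to be discarded. Gneiting and Ranjan (2013) study pools of predictive distributions. Charpentier and Fernandes Machado (2026) give a criterion for an aggregate to be calibrated under a given joint law. Arieli et al. (2018) and Guo et al. (2026) treat the information structure as unknown, but their objective is accuracy or decision value. Dictatorships arise from other pooling axioms in Genest (1984). Our theorem is analogous to the quantitative impossibility theorems of social choice (Kalai, 2002; Mossel, 2012; Filmus, 2026), although its proof is different.

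Section 2 formalizes the problem. Section 3 introduces random dictatorships and the construction behind our argument. The theorems are in Section 4, examples are in Section 5, and proofs are in the Appendix.

## 2 Statistical Setup

### 2.1 Notation and Definitions

Let $Y\in\{0,1\}$ be an outcome and $X=(X_1,\dots,X_k)\in[0,1]^k$ a vector of forecasts. A law $P$ of $(X,Y)$ is a *calibrated ensemble* if $E(Y\mid X_j)=X_j$ for every $j$. Nothing is assumed about the dependence between the members.

A *rule* $K$ is a Markov kernel that assigns to each $p\in[0,1]^k$ a distribution $K(p)$ on $[0,1]$. Given $(X,Y)$, the combined forecast $T$ is drawn from $K(X)$. The rule is *deterministic* if $K(p)$ is a point mass $\delta_{F(p)}$ for some function $F$.

We denote by $W$ the Wasserstein distance of order one. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$; in particular, $C$ never depends on $k$. Finally, let
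$$\omega(u):=\int_0^1\min\{1,u/r\}\,dr .$$
This equals $u\log(e/u)$ for $0<u\le1$, and $\omega(Cu)\le C\omega(u)$ for $C\ge1$.

### 2.2 Measuring the Calibration of a Rule

The expected calibration error of $K$ under $P$ is
$$\mathrm{ECE}(K,P):=E\,|E(Y\mid T)-T|=\sup_{|\varphi|\le1}E\{(Y-T)\varphi(T)\}. \tag{1}$$
Thus calibration means that the residual is orthogonal to every function of the forecast. We measure a rule by
$$\mathrm{ERR}(K):=\sup_P\mathrm{ECE}(K,P),$$
where the supremum is over calibrated ensembles. The rule *preserves calibration* if $\mathrm{ERR}(K)=0$.

Small changes in $T$ can cause large changes in (1). We therefore also consider $\mathrm{sERR}(K)$, defined in the same way but with $\varphi$ also required to be 1-Lipschitz. This is the worst-case smooth calibration error (Kakade and Foster, 2008; Błasiok et al., 2023).

### 2.3 Scope of the Model

Binary outcomes are a special case of outcomes in $[0,1]$, so our impossibility results also apply to bounded regression.

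The results do not hinge on admitting forecasts equal to 0 or 1. Suppose that a rule has inputs and outputs in $[a,b]\subset(0,1)$, and has error at most $\varepsilon$ on ensembles in that range. Any calibrated $(X,Y)$ yields such an ensemble, with forecasts $a+(b-a)X_j$ and a Bernoulli outcome of mean $a+(b-a)Y$. The rule, rescaled to $[0,1]$, therefore has $\mathrm{ERR}\le\varepsilon/(b-a)$.

## 3 Random Dictatorships

For a probability vector $\lambda$, the *random dictatorship* $D_\lambda$ is the rule
$$D_\lambda(p):=\sum_{j=1}^k\lambda_j\delta_{p_j}.$$
It reports $X_J$, where $J\sim\lambda$ is independent of $(X,Y)$. It preserves calibration because $E(Y\mid J,X_J)=X_J$. The distance of a rule from this family is
$$\mathrm{DIST}(K):=\inf_\lambda\sup_P E_P\,W\{K(X),D_\lambda(X)\}.$$

A general rule comes with no index $J$, so we must construct one. We do so by observing how the rule responds when some members are replaced by the outcome.

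> **Algorithm 1 (Probing a rule).** *Input:* a rule $K$, forecasts $p\in(0,1)^k$, retention probabilities $z\in[0,1]^k$.
> 1. For each $y\in\{0,1\}$, form a vector whose entries are independent, with $j$th entry $p_j$ with probability $z_j$ and $y$ otherwise.
> 2. Apply $K$ to this vector and call the result $T_y$.
>
> *Output:* the measure $M(z)$ defined by $\int\varphi\,dM(z)=E\{T_0\varphi(T_0)+(1-T_1)\varphi(T_1)\}$.

For every rule, $M(\mathbf 1)=K(p)$. For $D_\lambda$, we have $M(z)=\sum_j\lambda_jz_j\delta_{p_j}$. This expression is linear in $z$, and multiplying each $z_j$ by $p_j$ multiplies the measure by $t$.

We show that a small value of $\mathrm{ERR}(K)$ forces both properties to hold approximately. Linearity holds because calibration of the members restricts only their separate laws given $Y$. The multiplication property comes from the orthogonality in (1). Together, they confine the mass attributed to a group of members to a neighborhood of their forecasts.

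## 4 Theoretical Properties

Our main result compares a rule with a random dictatorship at each input.

**Theorem 1 (Nearly calibrated rules are nearly random dictatorships).** *There is a universal constant $C_0$ with the following property. For every $k$ and every rule $K$, with $\varepsilon:=\mathrm{ERR}(K)$, there is a probability vector $\lambda$ such that, for all $\eta\in(0,1/2]$ and $p\in[\eta,1-\eta]^k$, some coupling of $T\sim K(p)$ and $J\sim\lambda$ satisfies*
$$\Pr(|T-p_J|>r)\le\frac{C_0\,\varepsilon}{\eta\, r}\qquad\text{for all }r>0.$$
*In particular, $W\{K(p),D_\lambda(p)\}\lesssim\omega(\varepsilon/\eta)$.*

The same weights serve for all inputs. Hence a nearly calibrated rule cannot appreciably favor a member for being confident, or for agreeing with the others.

The order $\varepsilon/r$ is attained for each $r\in[\varepsilon/2,1/4]$. Indeed, consider the rule that reports $\min\{p_1+2r,1\}$ with probability $\varepsilon/(2r)$, and $p_1$ otherwise. Its error is at most $\varepsilon$, and its tail probability at $p=(1/4,\dots,1/4)$ is $\varepsilon/(2r)$. More surprisingly, a rule can deviate at many scales while incurring the calibration error of only one.

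**Theorem 2 (The logarithm is necessary).** *For each $\varepsilon\in(0,1/4]$, there exist $k$ and a rule $K$ with $\mathrm{ERR}(K)\le\varepsilon$ such that*
$$\inf_\lambda\sup_{p\in[1/4,3/4]^k}W\{K(p),D_\lambda(p)\}\gtrsim\omega(\varepsilon)\qquad\text{and}\qquad\mathrm{DIST}(K)\gtrsim\omega(\varepsilon).$$

A pointwise bound must deteriorate near the boundary. The event $\{X_1=\eta,X_2=1-\eta\}$ has probability at most $2\eta$ under every calibrated ensemble, so a rule can behave arbitrarily there at little cost. After averaging over the ensemble, no restriction on the inputs is needed.

**Theorem 3 (Characterization).** *For every $k$ and every rule $K$, the following hold.*

*(a) $\mathrm{DIST}(K)\lesssim\omega\big(\mathrm{ERR}(K)^{1/2}\big)$.*

*(b) $K$ preserves calibration if and only if, for some $\lambda$, $K(p)=D_\lambda(p)$ at every $p$ that does not contain both a 0 and a 1.*

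*(c) $\tfrac12\,\mathrm{sERR}(K)\le\mathrm{DIST}(K)\lesssim\omega\big(\mathrm{sERR}(K)^{1/4}\big)$.*

The inputs excluded in (b) have probability zero under every calibrated ensemble. By (c), a sequence of rules has vanishing smooth calibration error exactly when it approaches the random dictatorships, even if $k$ grows. The risk of such rules under any Lipschitz loss approaches a weighted average of the members' risks.

Without randomization, the conclusion is stronger.

**Theorem 4 (Deterministic rules).** *Let $F$ be a deterministic rule with $\mathrm{ERR}(F)=\varepsilon$.*

*(a) There is an index $j$ such that $|F(p)-p_j|\lesssim\varepsilon/\eta$ for all $\eta\in(0,1/2]$ and $p\in[\eta,1-\eta]^k$.*

*(b) If $k\ge2$ and $F$ is invariant under permutations of its inputs, then $\varepsilon\ge1/24$.*

We finally allow the rule to be learned. Let $\hat K_n$ be computed from $n$ independent draws from $P$, and let $\bar K_{n,P}:=E\hat K_n$ be its average over the sample. One part of the next result uses the following condition.

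**Condition 1 (full support).** There are finite sets $\mathcal X_1,\dots,\mathcal X_k$ such that the support of $P$ is $\mathcal X_1\times\dots\times\mathcal X_k\times\{0,1\}$.

**Theorem 5 (Learned rules).**

*(a) If $E\,\mathrm{ECE}(\hat K_n,P)\le\varepsilon_n$ for every calibrated ensemble $P$, then $\mathrm{ERR}(\bar K_{n,P})\le4(n+1)\varepsilon_n$ for every such $P$.*

*(b) Let $P$ be a calibrated ensemble satisfying Condition 1. Suppose that the mean calibration error of $\hat K_n$ is $o(n^{-1/2})$, uniformly over calibrated ensembles with the same law of $X$ as $P$. Then, for every continuous proper loss $\ell$ and $T_n\sim\bar K_{n,P}(X)$,*
$$\liminf_{n\to\infty}E_P\,\ell(T_n,Y)\ge\min_jE_P\,\ell(X_j,Y).$$

By (a) and Theorem 3, a learner with uniform error $o(1/n)$ asymptotically behaves like a selection among the members. Part (b) applies even if the learner knows the law of $X$, as it would with unlimited unlabeled data. Section 5.2 shows that both thresholds are sharp.

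## 5 Examples

### 5.1 The Median

Let $Y$ be a fair coin, and let $I$ be independent and uniform on $\{1,2,3\}$. Set $X_I=(2-Y)/3$ and $X_j=(1+Y)/3$ for $j\ne I$. Each member assigns probability $2/3$ to one outcome and is right with probability $2/3$, so the ensemble is calibrated. The median equals $(1+Y)/3$, which determines $Y$, and its calibration error is $1/3$. The minimum and maximum are constant, and each has error $1/6$.

Taking the potential outcomes to be $0$ and $Y$ turns this into a counterexample to Theorem 2 of van der Laan et al. (2023), whichever order statistic is called the median. The proof of that theorem equates conditioning on the value of the median with conditioning on the value of the member that attains it, and these events differ. Their guarantee for a single calibration split is unaffected. By Jensen's inequality, reporting the prediction of a uniformly random fold gives a squared calibration error no larger than the average over folds.

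### 5.2 Learning to Improve on Every Member

Let $k=2$, and let $F(p)$ equal $p_1$ if $p_1<1/2$ and $p_2$ otherwise. Let $b$ be the probability that exactly one forecast is below $1/2$. Calibration of the members gives, for $|\varphi|\le1$,
$$E\{(Y-F)\varphi(F)\}=E\big[(Y-X_2)\varphi(X_2)\{1(X_1\ge\tfrac12)-1(X_2\ge\tfrac12)\}\big]\le b .$$
Consider the learner that uses $F$ if the sample contains no such disagreement, and reports $p_1$ otherwise. Its mean error is at most $b(1-b)^n\le1/(n+1)$.

Now let $X$ be uniform on $(0.1,0.2)$, $(0.3,0.2)$, $(0.8,0.7)$ and $(0.8,0.9)$, with $E(Y\mid X)=F(X)$. This ensemble is calibrated, and the learner has strictly smaller squared error than both members. Thus the threshold $1/n$ is sharp, and Condition 1 cannot be dropped from Theorem 5(b).

Under Condition 1, the sample mean of $Y$ at each value of $X$ has mean calibration error $O(n^{-1/2})$ and converges to $E(Y\mid X)$. The threshold $n^{-1/2}$ is therefore sharp as well.

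## 6 Conclusion

Calibration of the members carries over to a combined forecast only when the combination amounts to choosing a member. This conclusion is stable uniformly in the ensemble size, with optimal rate $\varepsilon\log(1/\varepsilon)$ away from the boundary. A method that pools information must obtain its calibration guarantee from further data or from assumptions on the dependence between members.

Several questions remain. For $\mathrm{DIST}$, which includes extreme forecasts, we have only placed the optimal rate between $\omega(\varepsilon)$ and $\omega(\sqrt\varepsilon)$. We have not optimized the constants or the exponent in Theorem 3(c), and we have not treated vector-valued forecasts. Our results concern the worst case, so a given rule may still be well calibrated on a particular ensemble.

## Appendix A: Technical proofs

### A.1 Notation & definitions

For a finite real or complex measure $m$, we write $\|m\|$ for its total variation norm and $m[\varphi]:=\int\varphi\,dm$. If $m$ is a measure on $[0,1]$, then $gm$ denotes $g(t)\,m(dt)$; for example, $tm$ has density $t$ with respect to $m$. For a measure $\mu$ on $[0,1]^k$, we write $\mu^j$ for its $j$th marginal and $\mu K:=\int K(p)\,\mu(dp)$. Operations on vectors are entrywise, and a scalar in place of a vector denotes the constant vector.

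A pair $(\mu_0,\mu_1)$ of finite nonnegative measures on $[0,1]^k$ is *balanced* if
$$s\,\mu_0^j(ds)=(1-s)\,\mu_1^j(ds)\qquad\text{for all }j.$$
An ensemble is calibrated exactly when the measures $\mu_y=P(X\in\cdot\,,Y=y)$ are balanced. By (1), its calibration error is $\|(1-t)\mu_1K-t\mu_0K\|$. With $\varepsilon:=\mathrm{ERR}(K)$, rescaling shows that every balanced pair satisfies
$$\|(1-t)\mu_1K-t\mu_0K\|\le\varepsilon(\|\mu_0\|+\|\mu_1\|). \tag{2}$$
The ensemble in which all members always report $s\in[0,1]$ gives
$$K(s)[\,|t-s|\,]\le\varepsilon. \tag{3}$$

Fix $\eta\in(0,1/2]$ and put $\kappa:=\varepsilon/\eta$. We write $m\approx m'$ if $\|m-m'\|\lesssim\kappa$. For $z,a,b\in[0,1]^k$, let
$$Q_z(a,b):=\bigotimes_j\{z_j\delta_{a_j}+(1-z_j)\delta_{b_j}\}.$$
For a base point $p\in[\eta,1-\eta]^k$, define
$$U(z):=t\,Q_z(p,0)K,\qquad V(z):=(1-t)\,Q_z(p,1)K,\qquad M(z):=U(z)+V(z).$$
These are nonnegative measures, and $M$ is the output of Algorithm 1. By (3), $\|U(0)\|\le\varepsilon$ and $\|V(0)\|\le\varepsilon$.

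### A.2 Technical lemmas

The first lemma says that the law of the output is almost determined by the marginals of the input. Arbitrary dependence is exploited in a similar spirit by Wang (2025) to characterize the rules for merging e-values.

**Lemma 6.** *Every probability measure $\mu_0$ on $[0,1-\eta]^k$ belongs to a balanced pair $(\mu_0,\mu_1)$ of total mass $1/\eta$. Moreover, let $\rho$ be a finite signed measure whose marginals all vanish. If $\rho$ is supported on $[0,1-\eta]^k$, then $\|t\rho K\|\le\kappa\|\rho\|$. If it is supported on $[\eta,1]^k$, then $\|(1-t)\rho K\|\le\kappa\|\rho\|$.*

*Proof.* The measure $\frac{s}{1-s}\mu_0^j(ds)$ has mass at most $(1-\eta)/\eta$. Add an atom at 1 to make its mass equal to this value. A rescaled product of these $k$ measures is a suitable $\mu_1$.

For the second claim, the positive and negative parts $\rho^\pm$ have the same marginals, and we may rescale so that both are probability measures. They are balanced with the same $\mu_1$. Applying (2) twice gives $\|t\rho K\|\le2\kappa=\kappa\|\rho\|$. The last claim is symmetric. ∎

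**Lemma 7.** *There is a probability vector $\lambda$, depending only on $K$, such that the following hold for every $\eta$ and every base point $p\in[\eta,1-\eta]^k$.*

*(a) If $z^1,z^2,\ldots\in[0,1]^k$ and absolutely summable reals $c_n$ satisfy $\sum_nc_nz^n=0$, then $\|\sum_nc_nU(z^n)\|\le3\kappa\sum_n|c_n|$. The same holds for $V$, and for $M$ with constant 6.*

*(b) $M(pz)\approx U(z)\approx tM(z)$ for all $z\in[0,1]^k$.*

*(c) $|M(z)[1]-\lambda\cdot z|\lesssim\kappa$ for all $z\in[0,1]^k$.*

*Proof.* (a) The measure $\sum_nc_n\{Q_{z^n}(p,0)-Q_0(p,0)\}$ has zero marginals and norm at most $2\sum_n|c_n|$. Apply Lemma 6 and $\|U(0)\|\le\varepsilon$. The argument for $V$ is symmetric.

(b) The pair $(Q_{(1-p)z}(p,0),\,Q_{pz}(p,1))$ is balanced, because both sides of the $j$th balance equation equal $p_j(1-p_j)z_j\delta_{p_j}$. Hence $V(pz)\approx U((1-p)z)$ by (2). Part (a) then gives
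$$M(pz)\approx U(pz)+U((1-p)z)\approx U(z).$$

For the second relation, write $Q:=Q_z$ and $h:=1/2$. For $y\in\{0,1\}$, the measure
$$\rho_y:=Q(p,y)-Q(h,y)-Q(p,h)+Q(h,h)$$
has zero marginals, so Lemma 6 gives
$$t\rho_0K\approx0,\qquad(1-t)\rho_1K\approx0. \tag{4}$$
Let $A:=tQ(h,0)K$ and $B:=(1-t)Q(h,1)K$. The pair $(Q(h,0),Q(h,1))$ is balanced, so $A\approx B$. Using (4),
$$U(z)-tM(z)=t(1-t)\{Q(p,0)-Q(p,1)\}K\approx(1-t)A-tB\approx(1-2t)A .$$

It remains to bound the last measure. The measure $Q(h,0)+Q(0,h)-Q(h,h)-Q(0,0)$ also has zero marginals. By Lemma 6 and (3),
$$A+tQ(0,h)K\approx tK(h).$$
Both terms on the left are nonnegative. Therefore
$$\|(1-2t)A\|=A[\,|1-2t|\,]\le K(h)[\,|1-2t|\,]+O(\kappa)\lesssim\kappa,$$
again by (3).

(c) Let $M_h$ denote $M$ for the base point $h$, so that $M_h(z)=A+B$. By (4),
$$M(z)-M_h(z)\approx\{Q(p,h)-Q(h,h)\}K,$$
and the right side has total mass zero. It thus suffices to approximate $g(z):=M_h(z)[1]$ within $O(\varepsilon)$. Note that $g$ depends only on $K$.

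Consider the space of finitely supported real families $(c_z)_{z\in[0,1]^k}$ with the $\ell_1$ norm. By (a) with $\eta=1/2$, the functional $c\mapsto\sum c_zg(z)$ has norm at most $12\varepsilon$ on the kernel of the map $c\mapsto\sum c_zz$. By the Hahn–Banach theorem, this restriction extends to the whole space with the same norm. The original functional minus the extension vanishes on the kernel, so it equals $v\cdot\sum c_zz$ for some $v\in\mathbb R^k$. Hence $|g(z)-v\cdot z|\le12\varepsilon$ for all $z$.

Since $g\ge0$, the negative entries of $v$ have total magnitude at most $12\varepsilon$. Since $g(\mathbf1)=1$, the entries sum to within $12\varepsilon$ of one. Thus $v$ is within $\ell_1$ distance $36\varepsilon$ of a probability vector $\lambda$. ∎

The next lemma passes from multiplication by $t$ to multiplication by a smooth function. Doing so through exponentials is a standard device for commutator estimates in operator theory, where the modulus $u\log(1/u)$ also appears (Aleksandrov and Peller, 2010).

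**Lemma 8.** *Let $S\subseteq\{1,\dots,k\}$, and let $w(t)=\sum_na_ne^{\mathrm i\xi_nt}$ be an absolutely convergent series with real $\xi_n$. If $w(p_j)=0$ for all $j\in S$, then*
$$\|wM(\mathbf1_S)\|\lesssim\kappa\sum_n|a_n|(1+|\xi_n|).$$

*Proof.* For $z\in\mathbb C^k$ with $\|z\|_\infty\le1$, define
$$\tilde M(z):=M((\Re z)_+)-M((\Re z)_-)+\mathrm iM((\Im z)_+)-\mathrm iM((\Im z)_-).$$
Splitting each vector into these four parts turns a complex linear relation into two real ones. Hence Lemma 7(a) holds for $\tilde M$ with complex coefficients and a larger universal constant. Lemma 7(b) gives $\tilde M(pz)\approx t\tilde M(z)$, and telescoping gives
$$\|\tilde M(p^nz)-t^n\tilde M(z)\|\lesssim n\kappa .$$

For $|\xi|\le1$, apply approximate linearity to the relation $e^{\mathrm i\xi p}z=\sum_n(\mathrm i\xi)^np^nz/n!$. Since $\sum_n(1+n)/n!<\infty$, we obtain $\tilde M(e^{\mathrm i\xi p}z)\approx e^{\mathrm i\xi t}\tilde M(z)$. Multiplication by a function of modulus one preserves both $\|z\|_\infty$ and total variation. Taking $\lceil|\xi|\rceil$ such steps therefore shows that, for every real $\xi$,
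$$\|\tilde M(e^{\mathrm i\xi p}z)-e^{\mathrm i\xi t}\tilde M(z)\|\lesssim\kappa(1+|\xi|). \tag{5}$$

By assumption, $\sum_na_ne^{\mathrm i\xi_np}\mathbf1_S=0$. Hence $\|\sum_na_n\tilde M(e^{\mathrm i\xi_np}\mathbf1_S)\|\lesssim\kappa\sum_n|a_n|$. Combining this with (5) bounds $\|w\tilde M(\mathbf1_S)\|$ as claimed. Finally, $\tilde M(\mathbf1_S)=M(\mathbf1_S)-M(0)$ and $\|M(0)\|\le2\varepsilon$. ∎

### A.3 Proofs of theorems

#### Proof of Theorem 1

Take $\lambda$ from Lemma 7. For $l\ge0$ and $0\le i<2^l$, define
$$I_{l,i}:=[i2^{-l},(i+1)2^{-l}),\qquad S_{l,i}:=\{j:p_j\in I_{l,i}\},\qquad M_{l,i}:=M(\mathbf1_{S_{l,i}}).$$

*Step 1: attributing the output to a dyadic path.* Put $m_{0,0}:=K(p)=M_{0,0}$. Given $m_{l,i}$, let $g_{l,i}$ be a $[0,1]$-valued density of $M_{l+1,2i}$ with respect to $M_{l+1,2i}+M_{l+1,2i+1}$, and set
$$m_{l+1,2i}:=g_{l,i}\,m_{l,i},\qquad m_{l+1,2i+1}:=(1-g_{l,i})\,m_{l,i}.$$
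By construction and Lemma 7(a),
$$\sum_{c=0}^1\|m_{l+1,2i+c}-M_{l+1,2i+c}\|=\|m_{l,i}-M_{l+1,2i}-M_{l+1,2i+1}\|\le\|m_{l,i}-M_{l,i}\|+18\kappa .$$
Induction on $l$ gives
$$\sum_i\|m_{l,i}-M_{l,i}\|\le18\kappa2^l. \tag{6}$$

Draw $T\sim K(p)$. Then descend the dyadic tree, moving left from $(l,i)$ with probability $g_{l,i}(T)$. The resulting path $(i_l)$ satisfies $\Pr(T\in\cdot\,,\,i_l=i)=m_{l,i}$. Let $Z$ be the point common to the closures of the intervals $I_{l,i_l}$.

*Step 2: $T$ is close to $Z$.* Fix a smooth 6-periodic function $w_0:\mathbb R\to[0,1]$ that equals 0 on $[0,1]$ and 1 on $[2,5]$. Put $w_{l,i}(t):=w_0(2^lt-i)$, which depends on $i$ only through its residue modulo 6.

For a residue $b$, the function $w_{l,b}$ vanishes at $p_j$ for all $j\in S:=\bigcup_{i\equiv b}S_{l,i}$. The Fourier coefficients of $w_0$ decay rapidly, so Lemma 8 gives $M(\mathbf1_S)[w_{l,b}]\lesssim\kappa2^l$. By Lemma 7(a), $\|M(\mathbf1_S)-\sum_{i\equiv b}M_{l,i}\|\lesssim\kappa2^l$. Summing over the six residues and using (6), we find that
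$$E\,w_{l,i_l}(T)=\sum_im_{l,i}[w_{l,i}]\lesssim\kappa2^l .$$

Suppose that $2<2^l|T-Z|\le4$. Since $2^lZ-i_l\in[0,1]$, the number $2^lT-i_l$ lies in $[2,5]\cup[-4,-1]$, so that $w_{l,i_l}(T)=1$. This event thus has probability $O(\kappa2^l)$. Summing over the levels with $4\cdot2^{-l}>r$ gives
$$\Pr(|T-Z|>r)\lesssim\kappa/r. \tag{7}$$

*Step 3: $Z$ is close to $p_J$.* Let $a_{l,i}:=m_{l,i}[1]$ and $b_{l,i}:=\lambda(S_{l,i})$. These are the probabilities that node $(l,i)$ is visited by the path of Step 1 and by the dyadic path of $p_J$, respectively. By (6) and Lemma 7(c), $\sum_i|a_{l,i}-b_{l,i}|\lesssim\kappa2^l$.

Couple the two paths step by step. Use a maximal coupling of the next move while they agree, and independent moves afterwards. The probability that they first separate at level $l+1$ is at most
$$\sum_i\min\{a_{l,i},b_{l,i}\}\left|\frac{a_{l+1,2i}}{a_{l,i}}-\frac{b_{l+1,2i}}{b_{l,i}}\right|\le\sum_i\big(|a_{l+1,2i}-b_{l+1,2i}|+|a_{l,i}-b_{l,i}|\big)\lesssim\kappa2^l,$$
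where terms with a zero minimum are omitted. Agreement through level $l$ implies $|Z-p_J|\le2^{-l}$. Hence $\Pr(|Z-p_J|>r)\lesssim\kappa/r$.

Finally, draw $T$ and $J$ from their conditional laws given their respective paths. The last bound and (7), each applied at $r/2$, prove the tail inequality. Integrating over $r\in(0,1)$ gives the Wasserstein bound. ∎

#### Proof of Theorem 2

Let $\gamma:=\varepsilon/5$, $L:=\lfloor\frac13\log_2\frac1{2\gamma}\rfloor\ge1$ and $k:=2^L$. Then $2\gamma k^3\le1$ and $\gamma L\gtrsim\omega(\varepsilon)$. Index the members by $j=0,\dots,k-1$, with binary digits $j_1,\dots,j_L$, most significant first. For $i\ne j$, let $l(i,j)$ be the first position at which their digits differ. Define
$$s_j:=\frac14+\sum_{l=1}^Lj_l4^{-l},\qquad G_{ji}:=\frac{(-2)^{l(i,j)}}{2k},\qquad H_{ji}:=\frac1{i-j}+G_{ji},$$
where both matrices have zero diagonal.

*The rule.* Since $|i-j|<2k/2^{l(i,j)}$, we have $|G_{ji}|\le1/|i-j|$. The points $s_j\in[1/4,7/12]$ increase with $j$ and are at least $k^{-2}$ apart. Hence the numbers
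$$R_{ji}:=\frac{\gamma H_{ji}}{s_i-s_j}\qquad(i\ne j)$$
are nonnegative, and $\sum_{i\neq j}R_{ji}\le2\gamma k^3\le1$. The rule $K$ draws $J$ uniformly. If $p_J=s_J$, it reports $s_i$ with probability $R_{Ji}$ for each $i\ne J$. In all remaining cases it reports $p_J$.

*Its calibration error.* Let $\Pi_l$ be the orthogonal projection that averages over indices sharing their first $l$ digits. Then
$$G=\tfrac12\sum_{l=1}^L(-1)^l(2\Pi_{l-1}-\Pi_l).$$
On the range of $\Pi_m-\Pi_{m-1}$, the operator $2\Pi_{l-1}-\Pi_l$ acts as $0$, $-1$ or $1$ according as $l<m$, $l=m$ or $l>m$. On constants it acts as 1. Thus $G$ has operator norm at most 1.

Hilbert's inequality states that $|\sum_{i\ne j}a_jb_i/(i-j)|\le\pi\|a\|_2\|b\|_2$ (Montgomery and Vaughan, 1974). It follows that $H$ has operator norm at most $\pi+1$. For a calibrated ensemble, put $x_j:=P(X_j=s_j)$. Since $E(Y\mid J,X_J,T)=X_J$, every $|\varphi|\le1$ satisfies
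$$E\{(Y-T)\varphi(T)\}=E\{(X_J-T)\varphi(T)\}=-\frac\gamma k\sum_{i,j}x_jH_{ji}\varphi(s_i)\le(\pi+1)\gamma\le\varepsilon .$$

*Its distance from random dictatorships.* Set $f(s_j):=\frac12\sum_l(-1)^lj_l4^{-l}$, and let $g_{ji}:=\{f(s_i)-f(s_j)\}/(s_i-s_j)$. With $l=l(i,j)$, we have
$$g_{ji}=\frac{(-1)^l+a}{2(1+b)}\qquad\text{for some }|a|,|b|\le1/3,$$
and so $(-1)^lg_{ji}\in[1/4,1]$. In particular, $f$ extends to a 1-Lipschitz function on $[0,1]$.

Let $u$ be the uniform probability vector. Because $g$ is symmetric, the antisymmetric part of $H$ cancels in the following sum:
$$K(s)[f]-D_u(s)[f]=\frac\gamma k\sum_{i\ne j}H_{ji}g_{ji}=\frac\gamma k\sum_{i\ne j}G_{ji}g_{ji}\ge\frac\gamma{4k}\sum_{i\ne j}|G_{ji}|=\frac{\gamma L}8 .$$

For small $\alpha>0$, we have $K(s+\alpha)=D_u(s+\alpha)$. For any $\lambda$, the triangle inequality then gives
$$\frac{\gamma L}8\le W\{K(s),D_\lambda(s)\}+W\{K(s+\alpha),D_\lambda(s+\alpha)\}+2\alpha .$$
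Letting $\alpha\downarrow0$ proves the first bound. By Lemma 6, each point of $[1/4,3/4]^k$ has probability at least $1/4$ under some calibrated ensemble, which proves the second. ∎

#### Proof of Theorem 3

(a) Take $\lambda$ from Theorem 1. We show that, for every calibrated ensemble and every $\eta\in(0,1/2]$,
$$E\,W\{K(X),D_\lambda(X)\}\lesssim\omega(\kappa+\eta). \tag{8}$$
The claim follows by taking $\eta=\sqrt\varepsilon$ if $0<\varepsilon\le1/4$, and $\eta\downarrow0$ if $\varepsilon=0$. It is trivial if $\varepsilon>1/4$. We bound the contribution of $\{Y=0\}$ to (8); that of $\{Y=1\}$ is symmetric.

*A continuity property.* Let $(\mu_0,\mu_1)$ and $(\mu_0',\mu_1')$ be balanced pairs of total mass one, with $\|\mu_0\|=\|\mu_0'\|$. Suppose that, for one value of $y$, $\|\mu_y^j-\mu_y'^j\|\le2\eta$ for all $j$. Then
$$\|t(\mu_0-\mu_0')K\|\le4\varepsilon+2\eta. \tag{9}$$
Indeed, for each $j$ the two marginals have a common part of mass $(\|\mu_y\|-\eta)_+$. Couple these $k$ common parts in one fixed way, and couple the remainders arbitrarily. This produces measures $\nu,\nu'$ with the marginals of $\mu_y,\mu_y'$ and with $\|\nu-\nu'\|\le2\eta$. Substituting them for $\mu_y,\mu_y'$ keeps both pairs balanced. Applying (2) twice if $y=1$, or four times if $y=0$, gives (9).

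*Removing extreme forecasts.* Let $(\mu_0,\mu_1)$ represent the ensemble. Given $p$, define three vectors in turn:

- $p'$ is $p$ with the entries below $\eta$ set to zero;
- $p''$ is $p'$ with the entries above $1-\eta$ set to zero;
- $p^\circ\in[\eta,1-\eta]^k$ is $p''$ with its zeros replaced by $\eta$.

Fix a Borel set $B$. Let $\mu_0'$ and $\mu_0''$ be the images of $\mu_0$ when $p$ is replaced on $B$ by $p'$ and $p''$, respectively. On $(0,1)$, the $j$th marginal of either measure has the form $g_j\mu_0^j$ with $0\le g_j\le1$. It is therefore balanced with a measure of mass $\|\mu_1\|$ whose $j$th marginal is $g_j\mu_1^j$ on $(0,1)$, with the remaining mass at 1.

In passing from the original pair to the first modified pair, each marginal for $y=1$ moves mass at most $P(X_j<\eta,Y=1)\le\eta$. In passing from the first to the second, each marginal for $y=0$ moves mass at most $P(X_j>1-\eta,Y=0)\le\eta$. Two applications of (9) give
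$$\Big\|\int_Bt\{K(p)-K(p'')\}\,\mu_0(dp)\Big\|\lesssim\varepsilon+\eta. \tag{10}$$

Next apply Lemma 7 with base point $p^\circ$, and let $S$ index the nonzero entries of $p''$. We obtain
$$t\{K(p^\circ)-K(p'')\}=U(\mathbf1)-U(\mathbf1_S)\approx U(\mathbf1_{S^c})\approx M(\eta\mathbf1_{S^c}), \tag{11}$$
and the last measure has mass at most $\eta+O(\kappa)$.

For $v\in(0,1)$, test (10) and (11) against $1(t>v)/t$, which is bounded by $1/v$. In (10), take $B$ to be first the set where the integrand is positive and then its complement. This yields
$$\int\big|K(p)((v,1])-K(p^\circ)((v,1])\big|\,\mu_0(dp)\lesssim\min\{1,(\kappa+\eta)/v\}.$$
On the line, $W$ is the $L^1$ distance between distribution functions. Integrating over $v$ thus gives $\int W\{K(p),K(p^\circ)\}\,d\mu_0\lesssim\omega(\kappa+\eta)$.

Theorem 1 gives $W\{K(p^\circ),D_\lambda(p^\circ)\}\lesssim\omega(\kappa)$. Finally,
$$\int W\{D_\lambda(p^\circ),D_\lambda(p)\}\,d\mu_0\le\sum_j\lambda_j\int|p_j^\circ-p_j|\,d\mu_0\le2\eta .$$
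Adding the three bounds proves (8).

(b) Sufficiency was noted in Section 3. If $\varepsilon=0$, then (8) shows that $K(X)=D_\lambda(X)$ almost surely under every calibrated ensemble. By Lemma 6 and its mirror image, each vector that does not contain both a 0 and a 1 is an atom of some calibrated ensemble.

(c) If $\varphi$ is bounded by one and 1-Lipschitz, then $t\mapsto(y-t)\varphi(t)$ is 2-Lipschitz. Comparing $K$ with $D_\lambda$ proves the lower bound.

For the upper bound, we use a rounding argument in the manner of Kakade and Foster (2008). Let $K'$ round $T$ at random, without bias, to an adjacent multiple $T'$ of $1/N$. For $|\varphi|\le1$, the function $t\mapsto E\{\varphi(T')\mid T=t\}$ is bounded by one and $2N$-Lipschitz. Hence
$$\mathrm{ERR}(K')\le2N\,\mathrm{sERR}(K)+1/N,\qquad\mathrm{DIST}(K)\le\mathrm{DIST}(K')+1/N .$$
Apply (a) to $K'$ with $N=\lceil\mathrm{sERR}(K)^{-1/2}\rceil$, or let $N\to\infty$ if $\mathrm{sERR}(K)=0$. ∎

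#### Proof of Theorem 4

(a) For a deterministic rule, Theorem 1 reads
$$\lambda\{j:|F(p)-p_j|>r\}\le\frac{C_0\varepsilon}{\eta r}. \tag{12}$$
We may assume that $20C_0\varepsilon<1/3$, since otherwise the claim is trivial.

For a set $S$, let $p$ equal $3/4$ on $S$ and $1/4$ elsewhere. Then $F(p)$ is more than $1/5$ away from one of these two values, so (12) gives $\min\{\lambda(S),1-\lambda(S)\}<1/3$. Thus no set has weight in $[1/3,2/3]$. If all weights were below $1/3$, adding indices one at a time would produce such a set. Hence $\lambda_j>2/3$ for some $j$. For any $p\in[\eta,1-\eta]^k$, (12) now forces $|F(p)-p_j|\le3C_0\varepsilon/(2\eta)$.

(b) We may assume that $\varepsilon<1/4$. By (3), $F$ takes different values at the constant vectors $1/4$ and $3/4$. Let $\theta:=\lfloor k/2\rfloor/k\in[1/3,1/2]$. Let $\nu$ be uniform on the vectors with $\lfloor k/2\rfloor$ entries equal to $3/4$ and the rest equal to $1/4$. Then
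$$\rho:=\nu-\theta\delta_{3/4}-(1-\theta)\delta_{1/4}$$
has zero marginals and norm 2. By symmetry, $\nu K$ is a point mass, so $\|\rho K\|\ge2\theta\ge2/3$. Lemma 6 with $\eta=1/4$ gives $\|\rho K\|\le\|t\rho K\|+\|(1-t)\rho K\|\le16\varepsilon$. ∎

#### Proof of Theorem 5

(a) Let $P'$ be any calibrated ensemble, put $a:=1/(n+1)$, and let $P'':=(1-a)P+aP'$, which is also calibrated. The calibration error is the norm of a measure that is linear in the ensemble. Hence every rule $K$ satisfies
$$a\,\mathrm{ECE}(K,P')\le\mathrm{ECE}(K,P'')+\mathrm{ECE}(K,P).$$
Take $K=\hat K_n$ and average over a sample from $P^n$. Since $(P'')^n\ge(1-a)^nP^n\ge P^n/e$, the right side has mean at most $(e+1)\varepsilon_n$. Convexity of $\mathrm{ECE}$ in the rule gives $\mathrm{ECE}(\bar K_{n,P},P')\le4(n+1)\varepsilon_n$.

(b) Let $\rho$ be a signed measure on $\mathcal X:=\prod_j\mathcal X_j$ with zero marginals. For large $n$, the pair $(\mu_0-n^{-1/2}\rho,\ \mu_1+n^{-1/2}\rho)$ defines a calibrated ensemble $P_n'$ with the same law of $X$ as $P$. Subtracting the two measures that define the calibration errors gives
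$$\|\rho\hat K_n\|\le\sqrt n\,\{\mathrm{ECE}(\hat K_n,P)+\mathrm{ECE}(\hat K_n,P_n')\}.$$
The $\chi^2$ divergence of $P$ from $P_n'$ is $O(1/n)$, so $P^n$ is contiguous to $(P_n')^n$. Both terms on the right therefore tend to zero in $P^n$-probability. Since $\|\rho\hat K_n\|\le\|\rho\|$, it follows that $\|\rho\bar K_{n,P}\|\to0$.

Pass to a subsequence that attains the limit inferior and along which $\bar K_{n,P}(p)$ converges weakly to some $K(p)$ for every $p\in\mathcal X$. The risks converge to that of $K$, and $\rho K=0$ for every $\rho$ as above.

Let $f(p,t)$ be the density of $K(p)$ with respect to $\sum_{q\in\mathcal X}K(q)$. For almost every $t$, the function $f(\cdot,t)$ is orthogonal to the finite-dimensional space of measures with zero marginals. It is therefore additive:
$$f(p,t)=\sum_jf_j(p_j,t).$$
We may take every $f_j$ to be nonnegative. To see this, subtract from each $f_j(\cdot,t)$ its minimum, and add the sum of these minima to $f_1$. That sum equals $\min_pf(p,t)\ge0$, because $\mathcal X$ is a product set.

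The integrals of the functions $f_j(p_j,\cdot)$ sum to one for every $p\in\mathcal X$, so each is a constant $\lambda_j$. Thus $K$ draws $J\sim\lambda$ and then draws $T$ from a law that depends only on $(J,X_J)$. It follows that $E(Y\mid J,X_J,T)=X_J$. Since $\ell$ is proper,
$$E\,\ell(T,Y)\ge E\,\ell(X_J,Y)\ge\min_jE\,\ell(X_j,Y).\qquad∎$$
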